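# Path-wise Monotonicity of the Error of Stochastic Interpolation Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when adding a neuron to a stochastic interpolation neural network operator (SINNO) lowers its integrated square error on a fixed sample path. For processes of non-integer smoothness $s$, modelled on fractional Brownian motion, the error is almost surely eventually decreasing exactly when $s>5/2$ for the ramp function, and exactly when $s>3/2$ for every other admissible sigmoidal function. For rough processes, we measure the failure of monotonicity with sharp constants. For the Ornstein–Uhlenbeck process and the ramp, half of all additions increase the error, and asymptotically $\sqrt{(21/2)N\log N}$ of the first $N$ widths improve on all smaller widths. Guaranteeing an improvement on width $n$ takes $(4/\sqrt7+o(1))\sqrt{n\log n}$ further neurons. As an application, we find the exact almost sure rate of convergence of the Brownian quadratic variation along all uniform partitions.

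## 1. Introduction

Networks with one sigmoidal hidden layer are dense in the continuous functions on a cube [6]. Neural network operators, which go back to Cardaliaguet and Euvrard [3], give explicit approximants of this kind. Costarelli [5] constructed interpolating operators from the ramp function, and Qian and Yu [17] extended the construction to a class $\mathcal A(m)$ of sigmoidal functions. Saini and Singh [18] took the coefficients from a random process and obtained the SINNOs

$$\mathcal S_n(X,t)=\sum_{j=0}^nX_{j/n}\,\varphi\big(2m(nt-j)\big),\qquad t\in[0,1].\tag{1}$$

They bounded the mean square error, and plotted the error against $n$ for a single realization of the Ornstein–Uhlenbeck (O-U) process.

The expected error of such schemes is well understood; see, for example, Seleznjev [19]. A user who holds one signal, however, sees the random sequence

$$E_n=\int_0^1|X_t-\mathcal S_n(X,t)|^2\,dt,\qquad n=1,2,\dots,$$

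in which every term comes from the same path. Passing from $n$ to $n+1$ moves every interior node. It is therefore unclear whether $E_n$ eventually decreases, even when $\mathbb EE_n$ does.

The closest earlier results concern quadratic variations. Dudley [7] and Fernandez de la Vega [8] found the sharp mesh condition for almost sure convergence along non-nested partitions, and Istas and Lang [11] proved central limit theorems. The concentration inequalities in [2] and [13, Lemma 3.1] yield almost sure bounds $O(\sqrt{\log n/n})$. These estimates treat one partition at a time, so they neither show that this rate is attained nor compare neighbouring values of $n$. Exact laws of the logarithm are known for independent arrays [10], and records of independent variables with a linear trend are studied in [1, 9]. To our knowledge, no such results are available for the discretizations of a single path.

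Motivated by this gap, we study the whole sequence $(E_n)$. Theorem 3.7 gives the exact smoothness threshold for eventual monotonicity, including the critical case. For rough processes, Theorems 3.2, 3.5 and 3.6 give the size of the fluctuations, the number of record errors, and the number of neurons needed for an improvement.

We split the error into its average over translations of the grid and a remainder. Such averaging is familiar from volatility estimation [20]. We show that the average varies slowly with $n$, whereas the remainders at nearby widths behave like independent Gaussian variables, even on events of polynomially small probability. This comparison uses the interpolation formula of Nourdin, Peccati and Viens [16] and soft-maximum smoothing as in [4, 12].

## 2. Preliminaries

We work on $[0,1]$, since other time intervals reduce to it by scaling. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega,\mathcal F,\mathbb P)$ and put $\langle x\rangle=1+|x|$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on the widths. The letter $\delta$ denotes a positive deterministic constant that may decrease from line to line.

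**Definition 2.1.** A non-decreasing function $\eta$ belongs to $\mathcal A(m)$ if $\eta=0$ on $(-\infty,-m]$ and $\eta=1$ on $[m,\infty)$. The activation function in (1) is $\varphi(t)=\eta(t+m)-\eta(t-m)$. Put $F(u)=\eta(2mu-m)$ for $u\in[0,1]$. The *order* of $\eta$ is $r=2$ if $F(u)\equiv u$ (the ramp), and $r=1$ otherwise.

Throughout, $B$ is a fractional Brownian motion on $\mathbb R$ with $B_0=0$ and $\mathbb E|B_t-B_{t'}|^2=|t-t'|^{2H}$, where $0<H<1$.

**Definition 2.2.** Let $k\ge0$ be an integer. A process $X$ has *smoothness* $s=k+H$ if its paths lie in $C^k[0,1]$ and the law of $X^{(k)}$ is absolutely continuous with respect to the law of $(\zeta+\sigma B_t)_{t\in[0,1]}$. Here $\sigma>0$ is a constant and $\zeta$ is a random variable independent of $B$.

**Remark 2.3.** Fractional Brownian motion and its iterated integrals are examples. By Girsanov's theorem [14, Chapter 7], an Itô process with constant non-zero diffusion coefficient and path-wise square-integrable drift has smoothness $1/2$. This includes the O-U process. The $k$-th derivative of the Matérn process of index $k+1/2$ is such an Itô process, so that Matérn process has smoothness $k+1/2$.

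At $t=(j+u)/n$ with $u\in[0,1]$, the operator (1) equals $(1-F(u))X_{j/n}+F(u)X_{(j+1)/n}$. Define signed measures on $[0,1]$ by

$$\rho^0_u=\delta_u-(1-F(u))\delta_0-F(u)\delta_1,\qquad \rho^1_u=(\mathbf 1_{v<u}-F(u))\,dv,\qquad \rho^2_u=(uv-\min(u,v))\,dv,$$

where $\delta_u$ is the point mass at $u$. For $k\le r$ and $X\in C^k$, integration by parts gives

$$n^{2k}E_n=\frac1n\sum_{j=0}^{n-1}\int_0^1\Big(\int X^{(k)}_{(j+v)/n}\,\rho^k_u(dv)\Big)^2du.\tag{2}$$

The measures $\rho^k_u$ have total mass zero when $k<r$. Almost sure statements and convergence in probability survive an absolutely continuous change of law. Hence, for $k\le r$, we may assume in all proofs that $\sigma=1$ and $X^{(k)}=z+B$, with $z\in\mathbb R$ fixed.

**Definition 2.4 (Cell functionals).** Let $(\rho_u)$ be a measurable family of signed measures on $[0,1]$, with total mass zero and uniformly bounded total variation. Let $\Pi$ be a finite signed measure on the index set. Put

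$$D^\lambda_u(a)=\lambda^H\!\int B_{a+v/\lambda}\,\rho_u(dv),\qquad q_\lambda(a)=\int D^\lambda_u(a)^2\,\Pi(du),\qquad Q_n=\frac1n\sum_{j=0}^{n-1}q_n(j/n).$$

We call $(Q_n)$ a *cell functional*. It is *positive* if $\Pi\ge0$ and $\Pi\{u:\rho_u\ne0\}>0$. Its constants are

$$\mu=\mathbb Eq_1(0),\qquad \tau^2=\sum_{j\in\mathbb Z}\Big(C(j)-\int_j^{j+1}C(x)\,dx\Big),\quad\text{where } C(x)=\operatorname{Cov}(q_1(x),q_1(0)).\tag{3}$$

The series converges because $C$ has bounded variation, as shown below. If $s<r$, then (2) says that $n^{2s}E_n$ is the positive cell functional with $\rho_u=\rho^k_u$ and $\Pi=du$.

Let $\nu_n=\frac1n\sum_{j=0}^{n-1}\delta_{j/n}-\mathrm{Leb}_{[0,1]}$. Our basic decomposition is

$$Q_n=\mu+A_n+\frac{Y_n}{\sqrt n},\qquad A_n=\int_0^1q_n(a)\,da-\mu,\qquad Y_n=\sqrt n\int q_n\,d\nu_n.\tag{4}$$

We recall some facts on Wiener chaos [15]. Let $T=\sum t_iZ_i\otimes Z_i$, with $(Z_i)$ orthonormal, be a symmetric Hilbert–Schmidt operator on the Gaussian space spanned by $B$. Then $I_2(T)=\sum t_i(Z_i^2-1)$ has variance $2\|T\|_{\rm HS}^2$.

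**(W1)** Every $V$ in the sum of the chaoses of order at most two satisfies $\|V\|_p\le(p-1)\|V\|_2$ for $p\ge2$. Let $V_n^*$ be the largest modulus among $n^{O(1)}$ such variables with bounded $L^2$ norms. Then Markov's inequality gives $\mathbb E[V_n^*;V_n^*>n^\delta]=O(n^{-p})$ for all $\delta,p>0$. In particular, almost surely $V_n^*\le n^\delta$ for all large $n$.

**(W2)** ([16, proof of Theorem 3.1].) Let $\xi=(I_2(T_i))_i$ be a finite vector and $g$ an independent standard Gaussian vector. If $f\in C^2$ is bounded together with its first and second derivatives, then for $0<t<1$,

$$\frac d{dt}\mathbb Ef(\sqrt t\,\xi+\sqrt{1-t}\,g)=\frac12\sum_{i,j}\mathbb E\big[\partial_{ij}f(\sqrt t\,\xi+\sqrt{1-t}\,g)\,(\Gamma_{ij}-\mathbf 1_{i=j})\big],$$

where $\Gamma_{ij}=\mathbb E\xi_i\xi_j+I_2(T_iT_j+T_jT_i)$.

**Lemma 2.5.** *Every cell functional satisfies the following for $1\le h\le n$.*

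*(i) $\|A_n\|_2\lesssim n^{-\delta}$ and $\|A_{n+h}-A_n\|_2\lesssim n^{-1/2}(h/n)^H+n^{-\delta}h/n$. One may take $\delta=1/2$ here if $H<3/4$ or if every $\rho_u$ annihilates linear functions.*

*(ii) $\mathbb EY_n^2=\tau^2+O(n^{-\delta})$ and $|\mathbb EY_nY_{n+h}|\lesssim h/n+n^{-\delta}$.*

*(iii) $Y_n=I_2(T_n)$ with $\|T_n\|_{\rm op}\lesssim n^{-\delta}$.*

*Proof.* For $\lambda,\lambda'\in[1,2]$ we have

$$\alpha(x):=\mathbb ED^\lambda_u(x)D^{\lambda'}_{u'}(0)=-\frac12\iint(\lambda\lambda')^H\Big|x+\frac v\lambda-\frac{v'}{\lambda'}\Big|^{2H}\rho_u(dv)\rho_{u'}(dv'),$$

$$C_{\lambda,\lambda'}(x):=\operatorname{Cov}(q_\lambda(x),q_{\lambda'}(0))=2\iint\alpha(x)^2\,\Pi(du)\Pi(du').$$

On $[-2,2]$, the function $\alpha$ is bounded and has bounded variation, uniformly in the parameters. For $|x|\ge2$ the integrand is smooth. Since both measures have mass zero, its integral is bounded by a constant times the supremum of its mixed derivative in $v,v'$. The same applies after differentiating in $x,\lambda,\lambda'$. Thus, for $|x|\ge2$,

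$$|\alpha|+|\partial_\lambda\alpha|+|\partial_{\lambda'}\alpha|+|\partial_\lambda\partial_{\lambda'}\alpha|\lesssim|x|^{2H-2},\qquad|\partial_x\alpha|\lesssim|x|^{2H-3}.\tag{5}$$

If linear functions are annihilated, we may use two derivatives in each of $v,v'$, and $2H-2$ improves to $2H-4$. By (5), $C_{\lambda,\lambda'}$ has uniformly bounded variation, and $C_{\lambda,\lambda'}\mathbf 1_{|x|>R}$ has variation $O(R^{4H-4})$ for $R\ge2$.

(i) Take $\lambda=1+h/n$. The stationary process $q_\lambda-q_1$ has covariance $C_{\lambda,\lambda}-C_{\lambda,1}-C_{1,\lambda}+C_{1,1}$. This is $O((h/n)^{2H})$ everywhere, because $\|D^\lambda_u(x)-D^1_u(x)\|_4\lesssim(h/n)^H$. By (5), it is $O((h/n)^2|x|^{4H-4})$ for $|x|\ge2$. By self-similarity, $A_{n+h}-A_n$ has the law of $\frac1n\int_0^n(q_\lambda-q_1)$. Therefore

$$\|A_{n+h}-A_n\|_2^2\lesssim\frac{(h/n)^{2H}}n+\frac{(h/n)^2}n\int_0^n\langle x\rangle^{4H-4}dx.$$

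Likewise, $\|A_n\|_2^2\lesssim\frac1n\int_0^n\langle x\rangle^{4H-4}dx$. The integral is $O(n^{1-2\delta})$, and it is bounded if $H<3/4$. If linear functions are annihilated, the exponent becomes $4H-8$ and the integral is again bounded.

(ii) Let $16\le n\le n'\le2n$ and $\Psi(a)=C_{n'/n,1}(na)$. Then

$$\mathbb EY_nY_{n'}=\sqrt{nn'}\iint\Psi(a-a')\,\nu_{n'}(da)\nu_n(da').$$

For any $f$, the number $|\int f\,d\nu_n|$ is at most $1/n$ times the variation of $f$. Hence, with $R=n^{1/4}$, replacing $\Psi$ by $\Psi\mathbf 1_{|a|\le R/n}$ costs $O(R^{4H-4})$.

Next, replace the truncated function by its $1$-periodization $\widetilde\Psi$. This changes the integrand only where $|a-a'|\ge1-R/n$. That set has $|\nu_{n'}|\otimes|\nu_n|$-measure $O(R^2/n^2)$, so the cost is $O(n^{-1/2})$.

On $\mathbb R/\mathbb Z$, the image of $\nu_{n'}\otimes\nu_n$ under subtraction is $\nu_l$, where $l=\operatorname{lcm}(n,n')$. Thus

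$$\mathbb EY_nY_{n'}=\sqrt{nn'}\int\widetilde\Psi\,d\nu_l+O(n^{-\delta}).$$

For $n'=n+h$, the first term is $\lesssim\sqrt{nn'}/l=\gcd(n,n')/\sqrt{nn'}\le h/n$. For $n'=n$, it equals $\sum_{|j|\le R}C(j)-\int_{-R}^RC=\tau^2+O(R^{4H-4})$.

(iii) We have $T_n=\sqrt n\iint D^n_u(a)\otimes D^n_u(a)\,\nu_n(da)\Pi(du)$. Put $D_j^\pm=D^n_u(j/n)\pm D^n_u((j+t)/n)$. For a unit vector $Z$ of the Gaussian space,

$$\langle T_nZ,Z\rangle=n^{-1/2}\int\!\!\int_0^1\sum_{j=0}^{n-1}\mathbb E[ZD_j^+]\,\mathbb E[ZD_j^-]\,dt\,\Pi(du).$$

By (5), $|\mathbb ED_i^+D_j^+|\lesssim\langle i-j\rangle^{2H-2}$ and $|\mathbb ED_i^-D_j^-|\lesssim\langle i-j\rangle^{2H-3}$. The sum $\sum_j(\mathbb E[ZD_j^\pm])^2$ is at most the largest absolute row sum of the corresponding Gram matrix. For $D^-$ these row sums are bounded. The Cauchy–Schwarz inequality now gives

$$\|T_n\|_{\rm op}^2\lesssim n^{-1}\sum_{j=0}^n\langle j\rangle^{2H-2}\lesssim n^{-2\delta}.\qquad\square$$

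For a cell functional, put $\kappa_u(v)=\rho_u((v,1])$ for $v\in[0,1]$, and $\kappa_u=0$ elsewhere. Then $\int f\,d\rho_u=\int f'\kappa_u$ for $f\in C^1$. Define

$$K(v,v')=\int\kappa_u(v)\kappa_u(v')\,\Pi(du).$$

**Lemma 2.6.** *A positive cell functional has $\mu>0$ and $\tau>0$.*

*Proof.* Write $\hat f(y)=\int e^{ivy}f(v)\,dv$. The spectral representation of $B$ gives, with $c_H>0$,

$$\mathbb ED^1_u(x)D^1_{u'}(0)=c_H\int e^{ixy}\,\hat\kappa_u(y)\overline{\hat\kappa_{u'}(y)}\,|y|^{1-2H}dy.$$

Hence $\mu>0$. Squaring and integrating in $u,u'$, we get $C(x)=\int e^{ixt}f_C(t)\,dt$, where

$$f_C(t)=2c_H^2\int|\hat K(y,t-y)|^2\,|y(t-y)|^{1-2H}dy.$$

By Fatou's lemma, $f_C$ is lower semicontinuous. For an integer $l\ne0$,

$$\mathbb EY_n^2=\int|\hat\nu_n(2\pi ln+y)|^2f_C(2\pi l+y/n)\,dy,\qquad \hat\nu_n(2\pi ln+y)\to\int_0^1e^{iay}da.$$

A second use of Fatou's lemma gives $\tau^2\ge2\pi f_C(2\pi l)$.

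Suppose that $\tau=0$. Then, for all $y$ and all $l\ne0$,

$$0=\hat K(y,2\pi l-y)=\int e^{ixy}\int_0^1K(v+x,v)\,e^{2\pi ilv}\,dv\,dx.$$

So, for almost every $x$, the function $v\mapsto K(v+x,v)$ is almost everywhere constant on $[0,1]$. For $x\ne0$ it vanishes on a subinterval. Thus $K=0$ almost everywhere, and $\int(\int f\kappa_u)^2\,\Pi(du)=0$ for every $f\in L^2$. It follows that $\rho_u=0$ for $\Pi$-almost every $u$, a contradiction. $\square$

## 3. Path-wise Errors of Stochastic Interpolation Neural Network Operators

In this section, we first compare the remainders in (4) with independent Gaussian variables. We then obtain the sharp results for $s<r$, and finally the threshold for monotonicity.

For a positive cell functional, put $\xi_n=Y_n/\tau$. Let $(g_n)$ be independent standard Gaussian variables, independent of $B$, with density $\phi$ and distribution function $\Phi$. For a polyhedron $P=\{x:\ell_i(x)\le a_i\text{ for all }i\}$, given by linear forms $\ell_i$, write $P^t=\{x:\ell_i(x)\le a_i+t\text{ for all }i\}$.

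**Theorem 3.1 (Gaussian comparison).** *Fix $0<\vartheta<1$. For every sufficiently small $\theta>0$ and all large $N$, the following holds with $\varepsilon=N^{-\theta}$. Let $P$ be defined by at most $N$ linear forms in the variables $x_n$, $|n-N|\le N^\vartheta$, each with coefficient vector of $\ell^1$-norm at most $2$. Then*

$$(1-\varepsilon)\mathbb P(g\in P^{-\varepsilon})-N^{-10}\le\mathbb P(\xi\in P)\le(1+\varepsilon)\mathbb P(g\in P^{\varepsilon})+N^{-10}.$$

*Proof.* Apply (W2) to $(\xi_n)_{|n-N|\le N^\vartheta}$. Since $\|T_nT_{n'}\|_{\rm HS}\le\|T_n\|_{\rm op}\|T_{n'}\|_{\rm HS}$, Lemma 2.5 gives $\|\Gamma_{nn'}-\mathbf 1_{n=n'}\|_2\lesssim N^{-7\theta}$ for small $\theta$. By (W1), the variable $\Delta=\max_{n,n'}|\Gamma_{nn'}-\mathbf 1_{n=n'}|$ satisfies $\mathbb E[\Delta;\Delta>N^{-6\theta}]=O(N^{-p})$ for every $p$.

With $\beta=N^{2\theta}$, define

$$f_\pm(x)=\Big(1+\sum_i\exp\big(\beta(\ell_i(x)-a_i\mp\varepsilon/2)\big)\Big)^{-1}.$$

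Differentiation gives $\sum_{n,n'}|\partial_{nn'}f_\pm|\le12\beta^2f_\pm$. By (W2), the function $\psi(t)=\mathbb Ef_\pm(\sqrt t\,\xi+\sqrt{1-t}\,g)$ therefore satisfies

$$|\psi'(t)|\le6N^{-2\theta}\psi(t)+N^{-12}.$$

Gronwall's inequality gives $\psi(1)=(1+O(\varepsilon^2))\psi(0)+O(N^{-12})$. Finally, up to additive errors of at most $Ne^{-\beta\varepsilon/2}$,

$$\mathbf 1_{P^{-\varepsilon}}\le f_-\le\mathbf 1_P\le f_+\le\mathbf 1_{P^\varepsilon}.$$

Since $\beta\varepsilon=N^\theta$, the result follows. $\square$

The shifts by $\varepsilon$ will be removed as follows. For $|t|\le3\varepsilon$ and $|x|\le\log N$, we have $\phi(x-t)/\phi(x)=1+O(\varepsilon\log N)$. Hence, uniformly over measurable $f:\mathbb R\to[0,1]$,

$$\mathbb Ef(g_0+t)=(1+O(\varepsilon\log N))\,\mathbb Ef(g_0)+O(N^{-10}).\tag{6}$$

**Theorem 3.2 (Law of the logarithm).** *Let $(Q_n)$ be a positive cell functional. If $H<3/4$, or if every $\rho_u$ annihilates linear functions, then for either sign,*

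$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{\log n}}\,(Q_n-\mu)=\sqrt2\,\tau\quad\text{almost surely.}$$

*In particular, this holds for $Q_n=\sigma^{-2}n^{2s}E_n$ whenever $X$ has smoothness $s<r-1/4$.*

*Proof.* For $a>0$, Theorem 3.1 gives $\mathbb P(\pm\xi_n\ge a\sqrt{\log n})\le n^{-a^2/2+o(1)}+n^{-10}$. This is summable if $a>\sqrt2$. If $a<\sqrt2$, choose $\vartheta\in(a^2/2,1)$. Then

$$\mathbb P\Big(\max_{|n-N|\le N^\vartheta}\pm\xi_n\le a\sqrt{\log N}\Big)\le2\,\Phi\big(a\sqrt{\log N}+1\big)^{N^\vartheta}+N^{-10},$$

which is also summable. Thus every positive cell functional satisfies

$$\limsup_{n\to\infty}\ \pm\xi_n/\sqrt{\log n}=\sqrt2\quad\text{almost surely.}\tag{7}$$

Now let $N=2^i$ and $p>\max(4,1/H)$. Under our hypothesis, Lemma 2.5(i) and (W1) give $\sqrt N\|A_n-A_{n'}\|_p\lesssim(|n-n'|/N)^H$ for $n,n'\in[N,2N]$. Chaining along dyadic subdivisions yields

$$\Big\|\max_{N\le n\le2N}\sqrt N|A_n|\Big\|_p\lesssim1+\sum_{l\ge0}2^{l/p-lH}\lesssim1.$$

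By the Borel–Cantelli lemma, this maximum is almost surely at most $i^{1/4}$ for large $i$. Hence $\sqrt nA_n=o(\sqrt{\log n})$, and (4) and (7) finish the proof. $\square$

Until the end of Theorem 3.6, $X$ has smoothness $s<r$, and $\mu,\tau$ are the constants (3) for $\rho_u=\rho^k_u$ and $\Pi=du$. Put

$$\gamma=\frac{\tau}{2s\mu},\qquad w_n=\sqrt n\,\log n.$$

The constant $\gamma>0$ depends only on $s$ and $\eta$.

**Lemma 3.3.** *Almost surely, for all large $n$, we have $E_{n+h}<E_n$ for every $h\ge w_n$, and*

$$\Big|\frac{\mu\sqrt n}{\tau}\log\frac{E_{n+h}}{E_n}-\Big(\xi_{n+h}-\xi_n-\frac h{\gamma\sqrt n}\Big)\Big|\le n^{-\delta},\qquad1\le h\le3w_n.\tag{8}$$

*Proof.* Each $E_n$ is a non-negative Gaussian quadratic form with positive mean, so it is almost surely positive. By treating $h/n\le n^{-1/4}$ and $h/n>n^{-1/4}$ separately, we see that $n^{-1/2}(h/n)^H\le n^{-H/4}(n^{-1/2}+h/n)$. Lemma 2.5(i), (W1) and (7) therefore show that almost surely, for large $n$ and $1\le h\le n$,

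$$|A_n|\le n^{-\delta},\qquad|A_{n+h}-A_n|\le n^{-\delta}(n^{-1/2}+h/n),\qquad|\xi_n|\le2\sqrt{\log n}.$$

In particular, $Q_n=\mu+O(n^{-\delta})$, so $\log(Q_{n+h}/Q_n)=\mu^{-1}(1+O(n^{-\delta}))(Q_{n+h}-Q_n)$. Since $E_n=n^{-2s}Q_n$, we obtain

$$\log\frac{E_{n+h}}{E_n}=-2s\log\Big(1+\frac hn\Big)+\frac\tau\mu\Big(\frac{\xi_{n+h}}{\sqrt{n+h}}-\frac{\xi_n}{\sqrt n}\Big)+O\Big(n^{-\delta}\Big(\sqrt{\frac{\log n}n}+\frac hn\Big)\Big).$$

This gives (8) after decreasing $\delta$. For $w_n\le h\le n$, the first term dominates, so $E_{n+h}<E_n$. Any width above $2n$ can be reached from $n$ by steps with ratios in $[5/4,2]$, and each such step lowers the error. $\square$

We also need a Gaussian record computation of the kind considered in [9]. For large $N$, put

$$b=\sqrt{\log N},\qquad c=\frac1{\gamma\sqrt N},\qquad w=\lceil2w_N\rceil,\qquad G(x)=\prod_{h=1}^w\Phi(x+ch).$$

**Lemma 3.4.** *As $N\to\infty$, $G(\lambda b)$ tends to $0$ for $\lambda<1$ and to $1$ for $\lambda>1$. Moreover, $p_N:=\mathbb EG(g_0)\sim cb$.*

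*Proof.* Since $cb\to0$ and $cw\to\infty$, comparison of sums with integrals gives, uniformly for $x\in[b/2,2b]$,

$$-\log G(x)\sim\frac{\phi(x)}{cx^2},\qquad\frac{G'(x)}{G(x)}\sim\frac{\phi(x)}{cx}.$$

The ratio $\phi(\lambda b)/c$ is a constant multiple of $N^{(1-\lambda^2)/2}$. This proves the first assertion and shows that $G(b/2)=O(N^{-2})$. Also $1-\Phi(2b)\le N^{-2}$. Therefore

$$p_N=\int\phi\,G=(1+o(1))\,c\int_{b/2}^{2b}x\,G'(x)\,dx+O(N^{-2})\sim cb.\qquad\square$$

Call $n$ a *record width* if $E_n<E_{n'}$ for all $n'<n$. Any other width is matched or beaten by a smaller network.

**Theorem 3.5 (Records and orderings).** *If $X$ has smoothness $s<r$, then the following hold almost surely.*

*(i) The number $R_N$ of record widths $n\le N$ satisfies*

$$R_N\sim\frac2\gamma\sqrt{N\log N}.$$

*(ii) For every $l\ge2$, each strict ordering of $E_{n+1},\dots,E_{n+l}$ occurs for a set of $n$ of natural density $1/l!$. In particular, $\{n:E_{n+1}>E_n\}$ has density $1/2$.*

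*Proof.* Let $N=i^4$, and let $\mathcal B_i$ be the set of integers in $[i^4,(i+1)^4)$. We use Theorem 3.1 with $\vartheta=4/5$ and $\theta<\min(\delta,1/12)$, where $\delta$ is as in (8).

(i) For $n\in\mathcal B_i$, define

$$P_n=\{x:x_n-x_{n-h}\le ch\text{ for }1\le h\le w\},\qquad S_i^\pm=\sum_{n\in\mathcal B_i}\mathbf 1\{\xi\in P_n^{\pm\varepsilon}\}.$$

The errors are positive and tend to zero. So, by Lemma 3.3, for large $i$ only the widths $n-w,\dots,n-1$ can prevent $n$ from being a record. For these widths, $h/(\gamma\sqrt{n-h})=ch+O(N^{-1/4}\log N)$. By (8), the number of records in $\mathcal B_i$ almost surely lies between $S_i^-$ and $S_i^+$ for all large $i$.

We have $\mathbb P(g\in P_n^t)=\mathbb EG(g_0+t)$. Theorem 3.1, (6) and Lemma 3.4 give

$$\mathbb ES_i^\pm=(1+O(\varepsilon\log N))\,\bar S_i,\qquad\text{where }\ \bar S_i:=|\mathcal B_i|\,p_N\sim\frac8\gamma\,i\sqrt{\log i}.$$

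For the second moment, apply Theorem 3.1 to pairwise intersections. If $d>w$, the events $\{g\in P_n^{2\varepsilon}\}$ and $\{g\in P_{n+d}^{2\varepsilon}\}$ are independent.

If $1\le d\le w$, put $d'=\min(d,\lfloor N^{1/3}\rfloor)$, so that $cd'\le\varepsilon$. The second event then implies

$$g_{n+d}-g_{n+d-h}\le3\varepsilon\qquad(1\le h<d').$$

This condition is independent of the first event. With $0$ in place of $3\varepsilon$ it has probability $1/d'$, so by (6) its probability is at most $2/d'$. Since $\sum_{d\le w}1/d'\lesssim N^{1/6}\log N$, we obtain

$$\mathbb E(S_i^\pm)^2\le(1+O(\varepsilon\log N))\,\bar S_i^2+O(\bar S_iN^{1/6}\log N).$$

As $\bar S_i\gtrsim N^{1/4}$ and $\theta<1/12$, it follows that $\|S_i^\pm-\bar S_i\|_2\lesssim(\varepsilon\log N)^{1/2}\bar S_i$. Hence

$$\sum_{i\ge2}\frac{|S_i^\pm-\bar S_i|}{i^2\sqrt{\log i}}<\infty\quad\text{almost surely.}$$

By Kronecker's lemma, $\sum_{i\le I}S_i^\pm\sim(4/\gamma)I^2\sqrt{\log I}$. This proves (i) along fourth powers, and monotonicity of $R_N$ gives it for all $N$.

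(ii) Let $P_n$ instead be defined by the $l-1$ inequalities that impose the given ordering on $x_{n+1},\dots,x_{n+l}$. By (8), the number of occurrences in $\mathcal B_i$ again lies between $S_i^-$ and $S_i^+$ for large $i$. Now $\mathbb P(g\in P_n^t)=1/l!+O(|t|)$, and these events are independent at distances at least $l$. With $\bar S_i=|\mathcal B_i|/l!$, Theorem 3.1 gives $\|S_i^\pm-\bar S_i\|_2\lesssim\varepsilon^{1/2}\bar S_i$. We conclude by Kronecker's lemma with weights $i^4$. $\square$

Next, let

$$L_n=\max\{h\ge0:E_{n+h}\ge E_n\}.$$

Thus $n+L_n$ is the last width that fails to improve on width $n$.

**Theorem 3.6 (Neurons needed for an improvement).** *If $X$ has smoothness $s<r$, then*

$$\frac{L_n}{\sqrt{n\log n}}\to\gamma\ \text{ in probability},\qquad\limsup_{n\to\infty}\frac{L_n}{\sqrt{n\log n}}=\sqrt6\,\gamma\ \text{ almost surely.}$$

*Proof.* Fix $\lambda>0$ and put $h_0=\lfloor\lambda b/c\rfloor\sim\lambda\gamma\sqrt{N\log N}$. By Lemma 3.3, outside an event of probability $o(1)$, we have $L_N\le h_0$ exactly when $E_{N+h_0+h}<E_N$ for $1\le h\le w$. Apply (8) and Theorem 3.1 with $\theta<\delta$. Up to $o(1)$, the probability of this event lies between the two numbers $\mathbb EG(g_0+ch_0\pm2\varepsilon)$. By Lemma 3.4, both tend to $0$ if $\lambda<1$ and to $1$ if $\lambda>1$. This proves the first assertion.

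*Upper bound.* If $n$ is large and $L_n\ge\lambda\gamma\sqrt{n\log n}$, then Lemma 3.3 gives $1\le h\le w_n$ with $\xi_{n+h}-\xi_n\ge\lambda\sqrt{\log n}-1$. By Theorem 3.1, the probability that such an $h$ exists is at most $n^{1/2-\lambda^2/4+o(1)}+n^{-9}$. This is summable for $\lambda>\sqrt6$.

*Lower bound.* Let $\lambda<\sqrt6$. Choose $a$ and $\vartheta$ with

$$\max(1,\lambda/2)<a<\sqrt{3/2},\qquad a^2-\tfrac12<\vartheta<1.$$

In $[N,N+N^\vartheta]$, place $M=N^{\vartheta-1/2+o(1)}$ pairs of intervals $J_j$ and $J_j+h_0$. Take all these intervals disjoint, each with $\lfloor\sqrt N\rfloor$ integers. Let $S$ count the triples $(j,n,n')$ with

$$n\in J_j,\qquad n'\in J_j+h_0,\qquad\xi_n\le-ab,\qquad\xi_{n'}\ge ab.$$

Put $y=\lfloor\sqrt N\rfloor(1-\Phi(ab))=N^{(1-a^2)/2+o(1)}\le1$. With $g$ in place of $\xi$, the count has mean

$$My^2=N^{\vartheta+1/2-a^2+o(1)}$$

and variance at most $M(y+y^2)^2\le4My^2$.

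Each term of $\mathbb ES$ and $\mathbb ES^2$ is the probability of at most four threshold conditions. By Theorem 3.1 and (6), these moments equal their Gaussian counterparts up to factors $1+O(\varepsilon\log N)$ and additive errors $O(N^{-7})$. Chebyshev's inequality gives $\mathbb P(S=0)\lesssim N^{-\delta}$.

Hence, almost surely, such a triple exists for every large $N$ that is a power of two. It satisfies $(n'-n)/(\gamma\sqrt n)=\lambda b+O(1)$ and $\xi_{n'}-\xi_n\ge2ab$. Since $2a>\lambda$, (8) gives $E_{n'}>E_n$. Thus $L_n\ge(\lambda+o(1))\gamma\sqrt{n\log n}$ for infinitely many $n$. $\square$

We now allow arbitrary smoothness.

**Theorem 3.7 (Threshold for monotonicity).** *Let $\eta\in\mathcal A(m)$ have order $r$, and let $X$ have smoothness $s$.*

*(i) If $s>r+1/2$, then almost surely $E_{n+1}<E_n$ for all large $n$.*

*(ii) If $s\le r+1/2$, then almost surely $E_{n+1}>E_n$ for infinitely many $n$.*

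*Proof.* Theorem 3.5(ii) covers $s<r$. So let $k\ge r$ and put $Z=X^{(r)}$.

*Step 1: A representation of the error.* Write $\rho_u^r(v)$ for the density of $\rho_u^r$, and set

$$\mathcal K(v,v')=\int_0^1\rho^r_u(v)\rho^r_u(v')\,du,\qquad\chi(v)=\int_0^1\mathcal K(v,v')\,dv',\qquad\bar\chi=\int_0^1\chi.$$

The mass of $\rho^r_u$ is $u-F(u)$ for $r=1$, and $-u(1-u)/2$ for $r=2$. A monotone $F$ that equals the identity almost everywhere is the ramp. Hence $\bar\chi=\int_0^1\rho^r_u([0,1])^2du>0$.

The function $\chi$ is continuous on $[0,1]$ and is not constant. Indeed, for $r=1$ it is absolutely continuous with $\chi'(v)=F(v)-v$. For $r=2$ it vanishes at $0$ and is positive on $(0,1)$. Extend $\chi$ periodically from $[0,1)$.

Using $2xy=x^2+y^2-(x-y)^2$ in (2), we obtain $n^{2r}E_n=U_n-U_n'$, where

$$U_n=\int_0^1\chi(nt)Z_t^2\,dt,\qquad U_n'=\frac1{2n}\sum_{j=0}^{n-1}\iint\mathcal K(v,v')\big(Z_{(j+v)/n}-Z_{(j+v')/n}\big)^2dv\,dv'.$$

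Almost surely, $Z$ is continuous and not identically zero, so $n^{2r}E_n\to\Lambda:=\bar\chi\int_0^1Z^2>0$. Writing $\nabla a_n=a_{n+1}-a_n$, we deduce that

$$n(n+1)^{2r}(E_{n+1}-E_n)=n\nabla U_n-n\nabla U_n'-2r\Lambda+o(1).\tag{9}$$

*Step 2: The case $k>r$.* Here $Z\in C^1$, so $U_n'=O(n^{-2})$. Let $\Xi$ be the periodic primitive of $\chi-\bar\chi$ with mean zero. Then

$$U_n=\Lambda+\frac{\Xi(0)}n(Z_1^2-Z_0^2)-\frac1n\int_0^1\Xi(nt)\,(Z^2)'(t)\,dt.$$

The last integral tends to zero by the Riemann–Lebesgue lemma. Thus $n\nabla U_n\to0$, and (9) is eventually negative.

*Step 3: Estimates for $k=r$.* We may take $Z=z+B$. By (4) and Lemma 2.5, every cell functional satisfies

$$\|\nabla(n^{-2H}Q_n)\|_2\lesssim n^{-2H-1/2}.\tag{10}$$

This applies to $U_n'$, with $\rho_{(v,v')}=\delta_v-\delta_{v'}$ and $\Pi=\frac12\mathcal K\,dv\,dv'$. We claim that

$$\|\nabla U_n\|_2\lesssim n^{-H-1/2}.\tag{11}$$

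Let $c_0=\int_0^1v(\chi(v)-\bar\chi)\,dv$. The measure $\varpi=(\chi-\bar\chi)\,dv-c_0(\delta_1-\delta_0)$ on $[0,1]$ annihilates affine functions. Put $\zeta_j=\int B_{(j+v)/n}\,\varpi(dv)$. Expanding $Z^2$ about the left end of each cell gives

$$U_n=\Lambda+\frac{c_0}n(Z_1^2-Z_0^2)+M_n+n^{-2H}\widetilde Q_n,\qquad M_n=\frac2n\sum_{j=0}^{n-1}Z_{j/n}\zeta_j.$$

Here $\widetilde Q_n$ is the cell functional with $\rho_v=\delta_v-\delta_0$ and $\Pi=\varpi$. If $\tilde\mu$ is its mean, then

$$\mathbb EM_n=n^{-1-2H}\sum_{j=0}^{n-1}\int(j+v)^{2H}\varpi(dv)-\tilde\mu\,n^{-2H}.$$

The integrals are $O(\langle j\rangle^{2H-2})$, so $\nabla\mathbb EM_n=O(n^{-1-2H})$.

Since $\varpi$ annihilates affine functions, the covariance formula for $B$ also gives

$$|\mathbb E\zeta_i\zeta_j|\lesssim n^{-2H}\langle i-j\rangle^{2H-4},\qquad|\mathbb EZ_{i/n}\zeta_j|\lesssim n^{-2H}\big(\langle j\rangle^{2H-2}+\langle i-j\rangle^{2H-2}\big).$$

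By Wick's formula,

$$\begin{aligned}\operatorname{Var}M_n&=\frac4{n^2}\sum_{i,j}\Big(\mathbb E[Z_{i/n}Z_{j/n}]\,\mathbb E[\zeta_i\zeta_j]+\mathbb E[Z_{i/n}\zeta_j]\,\mathbb E[Z_{j/n}\zeta_i]\Big)\\&\lesssim n^{-1-2H}+n^{-1-4H}\sum_{j=0}^n\langle j\rangle^{4H-4}\lesssim n^{-1-2H}.\end{aligned}$$

Together with (10), this proves (11). If $H>1/2$, then (10), (11) and (W1) show that $n\nabla U_n$ and $n\nabla U_n'$ tend to zero almost surely. By (9), part (i) is proved.

*Step 4: The case $k=r$ and $H\le1/2$.* Regard

$$V_n(B)=n^{H+1/2}\nabla U_n=n^{H+1/2}\int_0^1\big(\chi((n+1)t)-\chi(nt)\big)(z+B_t)^2\,dt$$

as a functional on $C[0,1]$. By (11), $(V_n)$ is bounded in $L^2$. By (10) and (W1), $n^{H+1/2}\nabla U_n'\to0$ almost surely. Since $n\ge n^{H+1/2}$, (9) shows that it suffices to prove $\sup_nV_n=\infty$ almost surely.

Because $\chi$ is not constant, there are an integer $l\ge1$ and a real $x_0$ such that $c_1:=\int_0^1\chi(x)e^{i(2\pi lx+x_0)}dx$ is positive. For $\psi\in C_c^\infty(0,1)$, put

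$$f_n(t)=n^{-H-1/2}\psi(t)\cos(2\pi lnt+x_0).$$

These functions tend to zero uniformly. Their squared Cameron–Martin norms are at most a constant times $\int|\hat f_n(y)|^2|y|^{1+2H}dy$, which is bounded in $n$. So the densities of the laws of $B+f_n$, relative to the law of $B$, are bounded in $L^2$. For every Borel set $\mathcal E\subset C[0,1]$, it follows that

$$\mathbb E\,|\mathbf 1_{\mathcal E}(B+f_n)-\mathbf 1_{\mathcal E}(B)|\to0.\tag{12}$$

Indeed, the corresponding statement holds for bounded continuous functionals. These are dense in $L^2$, and the Cauchy–Schwarz inequality controls the approximation error uniformly in $n$.

To compute the effect of this shift on $V_n$, write $e^{2\pi ilnt}=e^{2\pi il(n+1)t}e^{-2\pi ilt}$ in the term containing $\chi((n+1)t)$. The Riemann–Lebesgue lemma then gives, for every path,

$$V_n(B+f_n)-V_n(B)\longrightarrow\Theta_\psi:=2c_1\int_0^1(\cos2\pi lt-1)\,\psi(t)\,(z+B_t)\,dt.\tag{13}$$

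For $\psi\ne0$, the variable $\Theta_\psi$ is a non-degenerate Gaussian, so it is almost surely non-zero.

Suppose that $\mathcal E=\{\sup_nV_n\le M\}$ has probability $p>0$ for some constant $M$. Choose $M'$ with $\mathbb P(V_n<-M')\le p/8$ for all $n$. After multiplying $\psi$ by a constant of suitable sign and size, we have

$$\mathbb P(B\in\mathcal E,\ \Theta_\psi>M+M'+1)\ge p/4.$$

By (13), with probability at least $p/8-o(1)$ we have both $B\in\mathcal E$ and $V_n(B+f_n)>M$. The latter inequality means that $B+f_n\notin\mathcal E$. This contradicts (12) and proves (ii). $\square$

**Corollary 3.8 (Matérn processes).** *For a Matérn process of half-integer index, $(E_n)$ is almost surely eventually decreasing if and only if the index is at least $7/2$ for the ramp, or at least $5/2$ for any other $\eta\in\mathcal A(m)$.*

*Proof.* Combine Remark 2.3 with Theorem 3.7. $\square$

## 4. Numerical Values for the O-U Process

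In this section, we evaluate the constants exactly for $s=1/2$. This covers the O-U process used in [18], for every choice of its parameters.

For $H=1/2$ we have $D_u^1(0)=\int\kappa_u\,dB$. Hence $C(x)=2\iint K(v,v')K(v+x,v'+x)\,dv\,dv'$, which vanishes for $|x|\ge1$. With $\bar K(x)=\int_0^{1-x}K(v+x,v)\,dv$, formula (3) becomes

$$\mu=\int_0^1K(v,v)\,dv,\qquad\tau^2=2\iint K^2-4\int_0^1\bar K(x)^2\,dx.$$

For the ramp,

$$K(v,v')=\tfrac13-\max(v,v')+\tfrac12(v^2+v'^2),\qquad\bar K(x)=\tfrac16(1-5x+6x^2-2x^3).$$

This gives $\mu=\frac16$ and $\tau^2=\frac1{45}-\frac{11}{945}=\frac2{189}$.

For the step function $\eta=\mathbf 1_{[0,\infty)}$, the kernel $K$ equals $\frac12-\max(v,v')$ on $[0,\frac12]^2$, equals $\min(v,v')-\frac12$ on $[\frac12,1]^2$, and vanishes elsewhere. Then $\bar K(x)=(\frac12-x)_+^2$, so $\mu=\frac14$ and $\tau^2=\frac1{24}-\frac1{40}=\frac1{60}$.

Theorems 3.2, 3.5 and 3.6 now give the following values. All hold almost surely, except the limit marked as holding in probability.

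| Quantity | Ramp | Step |
|---|---|---|
| Density of $\{n:E_{n+1}>E_n\}$ | $1/2$ | $1/2$ |
| $\lim R_N/\sqrt{N\log N}$ | $\sqrt{21/2}$ | $\sqrt{15}$ |
| $\lim L_n/\sqrt{n\log n}$, in probability | $\sqrt{8/21}$ | $2/\sqrt{15}$ |
| $\limsup L_n/\sqrt{n\log n}$ | $4/\sqrt7$ | $\sqrt{8/5}$ |
| $\limsup\pm\sqrt{n/\log n}\,\big(nE_n/(\sigma^2\mu)-1\big)$ | $4/\sqrt{21}$ | $\sqrt{8/15}$ |

## 5. Application

The single measure $\rho=\delta_1-\delta_0$ defines a positive cell functional with $\mu=1$ and

$$C(x)=\tfrac12\big(|x+1|^{2H}+|x-1|^{2H}-2|x|^{2H}\big)^2.$$

This functional is the normalized quadratic variation of $B$. Let $\tau_H>0$ be its constant from (3).

**Corollary 5.1 (Exact rate for the quadratic variation).** *For $0<H<3/4$, almost surely,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{\log n}}\,\Big(n^{2H-1}\sum_{j=0}^{n-1}\big(B_{(j+1)/n}-B_{j/n}\big)^2-1\Big)=\sqrt2\,\tau_H.$$

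*For Brownian motion, the right-hand side equals $2/\sqrt3$.*

*Proof.* Apply Theorem 3.2. For $H=1/2$ we have $C(x)=2(1-|x|)_+^2$, so $\tau_{1/2}^2=2-\frac43=\frac23$. $\square$

Thus the order $\sqrt{\log n/n}$ given by concentration inequalities is attained, and the logarithm cannot be replaced by an iterated logarithm. If an independent Brownian path were drawn for each $n$, the constant would be $2$, as for other independent arrays [10]. On a single path, two thirds of the variance belongs to the slowly varying term $A_n$, which does not contribute to the limit.

## 6. Conclusion

Whether a larger SINNO is eventually always more accurate on a given path is decided by the smoothness threshold $r+1/2$, and monotonicity fails at the threshold itself. For $s<r$, the errors at nearby widths behave like independent Gaussian noise on a slow trend. The single constant $\gamma$ then determines both the number of record widths and the number of neurons needed for an improvement.

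We have not treated integer smoothness or non-constant volatility. In the range $r<s\le r+1/2$, we have shown that the error increases infinitely often, but we have not determined the number of record widths.
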